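# Minimaxity of Preliminary Test Combinations in Estimation of a Normal Mean Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsukuma and Kubokawa estimated an $m\times p$ normal mean matrix with unknown covariance by a random combination of the James-Stein and the modified Stein estimators. Under a side condition, they proved minimaxity for weights that are exponential in the Lawley-Hotelling trace. We ask how far this extends when $m\wedge p\ge2$, $|m-p|\ge2$ and there are $n\ge p$ error degrees of freedom. Every measurable $[0,1]$-valued function of the trace is shown to give a minimax combination if $n-p\ge\min\{m\wedge p,\,14\log(m\wedge p)\}$. With the modified Efron-Morris estimator in place of the modified Stein estimator, this holds for all $n\ge p$. In these ranges a preliminary test of any level may therefore select the estimator. For the modified Stein estimator, with $m,p$ fixed and $n$ large, we prove two converses. Functions of the trace are the only continuously differentiable statistics of the roots with this property, and the scalar shrinkage constant must lie in a window of exact order $n^{-3/2}$. Counterexamples for fixed $n$ are also given.

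*Key words and phrases:* Efron-Morris estimator, James-Stein estimator, Lawley-Hotelling trace, MANOVA model, minimaxity, preliminary test, random weight.

## 1 Introduction

A normal mean matrix can be shrunk by a scalar factor, as in James and Stein (1961), or by a matrix factor, as in Efron and Morris (1972) and Stein (1974). Efron and Morris (1976) improved matricial shrinkage by adding a scalar term. The theory was carried over to an unknown covariance matrix by Bilodeau and Kariya (1989), Konno (1991, 1992) and Tsukuma and Kubokawa (2005). Scalar shrinkage does well near the origin, and matricial shrinkage does well when the singular values of the mean are dispersed, so it is natural to let a test choose between them. The classical preliminary test estimator, however, is not minimax (Sclove, Morris and Radhakrishnan, 1972). This paper studies when a test can make the choice without loss of minimaxity.

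To state the problem, let
$$X\sim\mathcal N_{m\times p}(\Theta,I_m\otimes\Sigma),\qquad S\sim\mathcal W_p(n,\Sigma)$$
be independent, with $\Theta$ and $\Sigma$ unknown. We write $m\wedge p=\min(m,p)$ and assume throughout that
$$n\ge p,\qquad m\wedge p\ge2,\qquad |m-p|\ge2. \tag{1.1}$$
Under the loss $\mathrm{tr}(\widehat\Theta-\Theta)\Sigma^{-1}(\widehat\Theta-\Theta)^t$, the estimator $X$ is minimax with risk $mp$. Let $\Delta(\widehat\Theta)$ be the risk of $\widehat\Theta$ minus $mp$. Thus $\widehat\Theta$ is minimax if and only if $\Delta(\widehat\Theta)\le0$ everywhere.

Write $XS^{-1}X^t=RFR^t$, where $R$ has $m\wedge p$ orthonormal columns and $F=\mathrm{diag}(f_1,\dots,f_{m\wedge p})$ with $f_1>\dots>f_{m\wedge p}>0$. Let $T=\mathrm{tr}F$ be the Lawley-Hotelling trace, and put $t_i=f_i/T$. We consider the estimators
$$\widehat\Theta(\phi)=(I_m-R\Phi F^{-1}R^t)X,\qquad\Phi=\mathrm{diag}(\phi_i(F)).$$
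Put $\nu_i=n-p+2i+1$, $\nu=\nu_1$, $d_i=(m+p-2i-1)/\nu_i$ and $\alpha=d_{m\wedge p}$. The Efron-Morris estimator has $\phi_i=\alpha$, and the Stein estimator has $\phi_i=d_i$. The James-Stein, modified Stein and modified Efron-Morris estimators are
$$\begin{aligned}
\widehat\Theta^{JS}&:\ \phi_i=\beta_0t_i, &\beta_0&=(mp-2)/\nu,\\
\widehat\Theta^{MST}&:\ \phi_i=d_i+\beta_1t_i, &\beta_1&=\textstyle 2\sum_{i=2}^{m\wedge p}(1+d_i)/\nu,\\
\widehat\Theta^{MEM}&:\ \phi_i=\alpha+\beta_2t_i, &\beta_2&=(m\wedge p-1)(m\wedge p+2)(1+\alpha)/\nu .
\end{aligned}$$
For a matricial shrinkage estimator $\widehat\Theta^M$, define
$$\widehat\Theta^{CM}=\varepsilon\,\widehat\Theta^{JS}+(1-\varepsilon)\,\widehat\Theta^M. \tag{1.2}$$
Here a *weight* $\varepsilon$ is any measurable function of $F$ with values in $[0,1]$.

Tsukuma and Kubokawa (2005, Theorem 4.1) proved that (1.2) is minimax for $\widehat\Theta^M=\widehat\Theta^{MST}$ and $\varepsilon=e^{-\gamma T}$, provided that a certain quadratic depending on $(n,m,p)$ is nonpositive on $[0,1]$. They checked this proviso numerically and for large $n$, and they also suggested weights based on a sphericity statistic. Yuasa and Kubokawa (2023) obtained minimax combinations of the Efron-Morris and James-Stein estimators, with weights derived from risk estimation and from empirical Bayes arguments. For a known covariance matrix, minimax mixtures with weights derived from marginal densities are due to George (1986) and Bhagwat, Strawderman and George (2026). Matsuda, Komaki and Strawderman (2023) built both kinds of shrinkage into one prior.

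These combination results concern specially constructed weights, whose derivatives enter an unbiased risk estimate. We know of no earlier result that allows arbitrary weights in (1.2). Three questions arise:

(a) Which functions of $T$ may be used as the weight? Is the indicator of $\{T\le c\}$ allowed?

(b) Can another test statistic replace $T$?

(c) Does the answer depend on the scalar modification?

Section 2 gives a risk identity that involves no derivatives. Section 3 answers (a): *every* weight $\varepsilon(T)$ is allowed. This holds for $\widehat\Theta^{MEM}$ under (1.1) alone, and for $\widehat\Theta^{MST}$ when
$$n-p\ge\min\{m\wedge p,\ 14\log(m\wedge p)\}. \tag{1.3}$$
Informally, the reason is that $n\sum_i\phi_i\to mp-2$ as $n\to\infty$ for all three estimators above. Their differences are then nearly tangent to the level sets of $T$, and a tangential jump contributes no divergence.

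Section 4 answers (b) and (c) for $\widehat\Theta^{MST}$ when $m,p$ are fixed and $n$ is large. Among $C^1$ statistics, only functions of $T$ allow all weights, and the tests of Wilks, Pillai and Roy fail at every fixed critical value. Moreover, $\beta_1$ can be changed by order $n^{-3/2}$ and no more. Section 5 gives counterexamples for fixed $n$, which include the sphericity test under an explicit condition.

Proofs are written for $m\ge p+2$. Section 2.2 shows that this loses no generality.

## 2 Risk identities

By equivariance we take $\Sigma=I_p$. We use the Frobenius inner product and norm, and $K$ denotes a constant that may change from line to line.

### 2.1 Case of $m\ge p+2$

Put $W=X^tX$, $s=\mathrm{tr}S$ and $N=m+n$. Choose $Q$ with $Q^tSQ=I_p$ and $Q^tWQ=F$. Then $\widehat\Theta(\phi)=X-XP$ with $P=Q\Phi F^{-1}Q^{-1}$. Let $w_i$ be the squared length of the $i$-th column of $SQ=(Q^{-1})^t$. We have
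$$\sum_iw_i=s,\quad\sum_iw_if_i=\mathrm{tr}W,\quad \mathrm{tr}SP=\sum_i\frac{w_i\phi_i}{f_i},\quad\|XP\|^2=\sum_i\frac{w_i\phi_i^2}{f_i}, \tag{2.1}$$
and
$$1/T\le1/f_p\le s\,\mathrm{tr}W^{-1}. \tag{2.2}$$

**Lemma 2.1** *The expectation $E(\mathrm{tr}W^{-1})^{5/4}$ is finite. If $\Theta=x\Theta_0$ with $\Theta_0$ fixed and of rank $p$, then $E(x^2\mathrm{tr}W^{-1})^{5/4}$ is bounded over $x\ge1$.*

**Proof.** Given all columns of $X$ but the $i$-th, $1/(W^{-1})_{ii}$ is distributed as $\chi^2_{m-p+1}(\delta)$. Here $\delta$ is the squared distance from the $i$-th column of $\Theta$ to the span of those columns. Since $m-p+1\ge3$, its moment of order $-5/4$ is at most $K(1+\delta)^{-5/4}$. In the second assertion, $\delta\ge x^2/K$ outside an event whose probability is exponentially small in $x^2$. ∎

**Lemma 2.2** *For bounded measurable $\phi$, $\Delta(\widehat\Theta(\phi))=E[\ell(\phi)]$, where*
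$$\ell(\phi)=\sum_{i=1}^p\frac{w_i(\phi_i^2+2\phi_i)-2N\phi_i}{f_i}. \tag{2.3}$$

**Proof.** Write $S=Z^tZ$ with $Z$ an $n\times p$ standard normal matrix. Let $Y=(X^t,Z^t)^t$ and $\mu=EY$. Factor $Y=Y_0C$, where $C$ consists of the last $p$ rows of $Y$. Then $F$ depends only on $Y_0$, and $P=C^{-1}P_0C$ with $P_0$ depending only on $Y_0$. Given $Y_0$, the density of $C$ is proportional to $|\det C|^{N-p}\exp(-\|Y_0C-\mu\|^2/2)$.

A linear change of variables shows that
$$e^{xN\mathrm{tr}P_0}\int|\det C|^{N-p}\exp\big(-\|Y_0e^{xP_0}C-\mu\|^2/2\big)\,dC$$
does not depend on the real number $x$. Differentiating at $x=0$ gives
$$N\,\mathrm{tr}P=E[\langle Y-\mu,YP\rangle\mid Y_0]=E[\langle X-\Theta,XP\rangle+\mathrm{tr}SP\mid Y_0].$$
Insert this into $\Delta=E[\|XP\|^2-2\langle X-\Theta,XP\rangle]$ and use (2.1). All terms are integrable by (2.2) and Lemma 2.1. ∎

Next put $z_i=1/f_i$ and write $W^{-1/2}SW^{-1/2}=H\,\mathrm{diag}(z_i)H^t$ with $H$ orthogonal. Given $X$, this matrix is distributed as $\mathcal W_p(n,W^{-1})$. Hence, given $(X,H)$, the density of $z$ on $0<z_1<\dots<z_p$ is
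$$\pi(z)\propto\prod_iz_i^{(n-p-1)/2}\prod_{i<j}(z_j-z_i)\exp\Big(-\frac12\sum_i\omega_iz_i\Big), \tag{2.4}$$
where $\omega_i=(H^tWH)_{ii}$ and $w_i=\omega_iz_i$.

Let $E^*$ denote expectation under the probability density proportional to $\pi(z)/T$. By Lemma 2.2, minimaxity follows if $E^*[T\ell(\phi)]\le0$ for all positive $\omega_1,\dots,\omega_p$. For $k=(k_1(z),\dots,k_p(z))$, define
$$\mathcal Dk=\sum_i\frac1{t_i}\Big\{(n+p+1)k_i+2z_i\frac{\partial k_i}{\partial z_i}\Big\}-2\sum_{i<j}\frac{k_i-k_j}{t_i-t_j}.$$
The next lemma is a conditional form of the Stein-Haff identity (Haff, 1979). For smooth $\phi$, Lemmas 2.2 and 2.3 together recover the unbiased risk estimate of Konno (1992).

**Lemma 2.3** *Suppose that each $k_i$ is smooth on $(0,\infty)^p$, and that $k_i$ and $z_i\partial k_i/\partial z_i$ are bounded in absolute value by a polynomial. Then $E^*[\sum_iw_ik_i/t_i]=E^*[\mathcal Dk]$.*

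**Proof.** The function $z_i^2k_i\pi$ vanishes at both ends of the range of $z_i$, so its derivative in $z_i$ integrates to zero. Thus
$$\int w_ik_iz_i\,\pi\,dz=\int\Big\{(n-p+3)k_iz_i+2z_i^2\frac{\partial k_i}{\partial z_i}+2k_i\sum_{j\ne i}\frac{z_i^2}{z_i-z_j}\Big\}\pi\,dz.$$
Use $z_i^2/(z_i-z_j)=z_i-1/(f_i-f_j)$ and $Tz_i=1/t_i$, and sum over $i$. ∎

### 2.2 Case of $p\ge m+2$

Tsukuma and Kubokawa (2005) handle this case by replacing $(n,m,p)$ with $(n+m-p,p,m)$. We check that the device remains valid for bounded measurable $\phi$.

Let $W=XX^t$ and $\Pi=R\Phi F^{-1}R^t$, so that the estimator is $X-\Pi X$. Given $X$, $(XS^{-1}X^t)^{-1}\sim\mathcal W_m(n+m-p,W^{-1})$ (Muirhead, 1982, Theorem 3.2.11). Consider the transposed problem, with data $X^t$ and $S'\sim\mathcal W_m(n+m-p,I_m)$. There $W^{-1/2}S'W^{-1/2}$ has the same conditional law, so the estimator can be represented as $X^t-X^tW^{-1/2}\Pi W^{1/2}$.

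Both corrections have squared norm $\mathrm{tr}\,\Pi^2W$. Also $E[\Pi\mid X]$ commutes with every orthogonal matrix that commutes with $W$, and hence with $W$ itself. The conditional means of the two corrections are therefore transposes of each other, and the risks are equal. The replacement leaves $n-p$, $d_i$, $\beta_0$, $\beta_1$ and $\beta_2$ unchanged.

## 3 Minimaxity for arbitrary weights

### 3.1 Combination by the trace

Let $\widehat\Theta^M$ have $\phi_i=a_i+\beta t_i$, where $a_1\ge\dots\ge a_p\ge0$ and $0\le\beta\le\beta_0$ are constants. Put $y_i=1+a_i$, $k_i=\phi_i^2+2\phi_i$, $r=(np+2)/\nu$ and
$$g=2N\sum_i\frac{\phi_i}{t_i}-\mathcal Dk,\qquad A=2\beta_0-\sum_i(y_i^2-1)-2\beta\sum_iy_it_i,\qquad B=\beta_0^2-\beta^2 .$$
Both $g$ and $A$ are functions of $t=(t_1,\dots,t_p)$, and $-g/T$ is the unbiased estimate of $\Delta(\widehat\Theta^M)$. The following two lemmas are proved in Section 3.2.

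**Lemma 3.1** *Let $g\ge g_*>0$ and $|A|\le A_*$ for constants $g_*$ and $A_*$. Then (1.2) is minimax for every weight $\varepsilon(T)$ under any one of the following conditions:*

(a) $rA_*^2+B^2\le g_*\beta_0^2$;

(b) $A\le0$ *and* $rA_*^2+B^2\le2g_*\beta_0^2$;

(c) $A\le0$, $(np+2)A_*^2\le32\beta_0^4$ *and* $14(2/e)^{\nu/2}\le\min(1,g_*/\beta_0^2)$.

**Lemma 3.2** *Let either $a_i=d_i$ and $\beta_*=\beta_1$, or $a_i=\alpha$ and $\beta_*=\beta_2$. Put $\delta_j=a_j-a_{j+1}$ with $a_{p+1}=0$, and let $\Gamma=\sum_jj^2\nu_j\delta_j^2$ and $b=\beta_0-\beta_*$. Then:*

(i) $g\ge\Gamma+\nu\beta(2\beta_*-\beta)$;

(ii) $b=\sum_jr_j\delta_j$, *where* $r_j=j+(j-1)(j-2)/\nu$ *and* $r_p=r$;

(iii) *if $\beta=\beta_*$, then* $-a_1(b+2\beta_*)\le A\le0$.

These lemmas give the main result.

**Theorem 3.1** *Assume (1.1).*

(1) *For $\widehat\Theta^M=\widehat\Theta^{MEM}$, the estimator (1.2) is minimax for every weight $\varepsilon(T)$.*

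(2) *For $\widehat\Theta^M=\widehat\Theta^{MST}$, the same is true under (1.3).*

**Proof.** Take $\beta=\beta_*$, $g_*=\Gamma+\nu\beta^2$ and $A_*=a_1(b+2\beta)$. Note that $B=b(b+2\beta)\le\beta_0^2$.

For (1), we have $b=r\alpha$, $A_*=B/r$ and $\Gamma=p^2\nu_p\alpha^2$. Also $b-p\alpha=(p-1)(p-2)\alpha/\nu\le\beta$. Since $\nu\ge3$ and $\nu_p\ge5$,
$$B\le(p\alpha+\beta)(p\alpha+3\beta)\le5p^2\alpha^2+4\beta^2\le\tfrac43g_* .$$
As $r\ge2$, it follows that $rA_*^2+B^2\le\frac32B^2\le2g_*\beta_0^2$. This is condition (b).

For (2), put $x_j=(j-1)/\nu$, so that $r_j\le j(1+x_j)$ and $\nu_j=\nu(1+2x_j)$. Lemma 3.2 (ii) and the Cauchy-Schwarz inequality give
$$b^2\le\Gamma\sum_{j=1}^p\frac{r_j^2}{j^2\nu_j}\le\frac\Gamma\nu\sum_{j=1}^p\Big(1+\frac{x_j^2}{1+2x_j}\Big). \tag{3.1}$$
Moreover $2(mp-2)-(p+2)(m+p-3)=(p-2)(m-p-1)\ge0$. Thus $d_1\le2\beta_0/(p+2)$, and
$$A_*\le\frac{2\beta_0(b+2\beta)}{p+2}. \tag{3.2}$$

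Suppose first that $n-p\ge p$, so that $\nu\ge p+3$. Then $r\le2p-2\le(p+2)^2/6$, and (3.2) yields
$$\frac{rA_*^2+B^2}{\beta_0^2}\le\frac23(b+2\beta)^2+b(b+2\beta)=\frac53b^2+\frac{14}3b\beta+\frac83\beta^2 .$$
Since $x_j\le1$, we have $x_j^2/(1+2x_j)\le x_j/3$. Together with $\sum_jx_j\le p/2$, this turns (3.1) into $b^2\le7p\Gamma/(6\nu)$. Therefore
$$2g_*\ge\frac{12}7b^2+\Big(\frac{36}{7p}b^2+2p\beta^2\Big)+6\beta^2\ge\frac{12}7b^2+6b\beta+6\beta^2 .$$
Comparing coefficients proves condition (b).

Suppose next that $14\log p\le n-p<p$. Then $p\ge10$, $12\le\nu\le p+2$ and $np+2\le2p^2$. By (3.2), $A_*\le4\beta_0^2/p$, so $(np+2)A_*^2\le32\beta_0^4$. Use $x_j^2/(1+2x_j)\le x_j/2$ in (3.1) and apply the Cauchy-Schwarz inequality again to get
$$\beta_0^2=(b+\beta)^2\le g_*\Big(\frac p\nu+\frac{p^2}{4\nu^2}+\frac1\nu\Big)\le\frac{2p^2}{\nu^2}g_* .$$
Finally, $7(1-\log2)>2$ implies
$$14(2/e)^{\nu/2}\le14/p^2\le\min\{1,\nu^2/(2p^2)\}.$$
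Hence condition (c) holds. ∎

**Remark 3.1** Take $\varepsilon=1\{T\le c\}$. The resulting estimator tests $\Theta=0$ and uses $\widehat\Theta^{JS}$ on acceptance and the modified estimator on rejection. Under the assumptions of Theorem 3.1 it is minimax at every significance level.

**Remark 3.2** Condition (1.3) covers every case with $|m-p|\ge2$ that Tsukuma and Kubokawa (2005) tabulate or simulate. It also adds cases for their exponential weight. For example, (1.3) holds at $(n,m,p)=(1100,1002,1000)$, where the constant term of their quadratic is positive (about $7\times10^5$).

When (1.3) fails, Lemma 3.1 can still be checked for given $(n,m,p)$. We have not proved Theorem 3.1 (2) for all $n\ge p$.

### 3.2 Proofs of Lemmas

Put $q=\sum_it_i^2$ and $u=\nu-4(1-q)$, so that $u\le\nu$. From $z_i\partial t_i/\partial z_i=t_i^2-t_i$ we obtain
$$\mathcal D(t_i)=np+2,\qquad\mathcal D(t_i^2)=u, \tag{3.3}$$
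where a vector is denoted by its $i$-th component. In particular, the function $g$ of the James-Stein estimator is
$$g^{JS}=2\beta_0(Np-np-2)-\beta_0^2u=\beta_0^2(2\nu-u)\ge\nu\beta_0^2. \tag{3.4}$$

**Proof of Lemma 3.1.** Define
$$U=\sum_iw_it_i=\frac{\sum_i\omega_i}T,\qquad\xi=s-(np+2),\qquad\zeta=U-u,\qquad D=\frac1T\sum_i\frac\partial{\partial z_i}.$$
Note that $0<U\le s$. Applying Lemma 2.3 to $(t_iG)$ and $(t_i^2G)$ and using (3.3), we get
$$E^*[\xi G]=2E^*\Big[\sum_iz_i\frac{\partial G}{\partial z_i}\Big],\qquad E^*[\zeta G]=2E^*[DG]. \tag{3.5}$$
Each $G$ used below meets the growth condition of that lemma. Direct differentiation gives
$$DT=-qT,\qquad DU=qU,\qquad Dq=2\Big(q^2-\sum_it_i^3\Big).$$

We first eliminate the derivative of the weight. Let $\ell^{JS}$ and $\ell^M$ be (2.3) for the two estimators. The sum $\sum_ik_i$ for $\widehat\Theta^{JS}$ minus that for $\widehat\Theta^M$ equals $A+Bq$. Hence, for smooth $\varepsilon$ with compact support in $(0,\infty)$, Lemma 2.3 gives
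$$E^*[T\{\varepsilon\ell^{JS}+(1-\varepsilon)\ell^M\}]=E^*[-\varepsilon g^{JS}-(1-\varepsilon)g-2T\varepsilon'(T)(A+Bq)].$$
Put $V=A\xi+B\zeta$. Take $G=\varepsilon A$ in the first identity of (3.5) and $G=\varepsilon$ in the second. The last term above then has the same expectation as $\varepsilon V$, so that
$$E^*[T\{\varepsilon\ell^{JS}+(1-\varepsilon)\ell^M\}]=E^*[\varepsilon(V-g^{JS})-(1-\varepsilon)g]. \tag{3.6}$$

Both sides of (3.6) are affine in $\varepsilon(T)$ with integrable coefficients, since the factors $z_j-z_i$ in (2.4) cancel the poles of $g$ at ties. Finite signed measures on $(0,\infty)$ are determined by smooth test functions. Therefore (3.6) holds for all bounded measurable $\varepsilon(T)$. As $\ell$ is convex in $\phi$, it now suffices to prove
$$E^*[\max(-g_*,\,V-g^{JS})]\le0. \tag{3.7}$$

For (a) and (b), (3.5) gives $E^*V=0$ and
$$E^*[A^2\xi^2]=2(np+2)E^*[A^2],\qquad E^*[A\xi\zeta]=2E^*[AU].$$
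The choices $G=\zeta$ and $G=q$ give
$$E^*[\zeta^2]=2E^*[qU-4Dq]=2E^*[qu-2Dq]=2E^*\Big[(\nu-4)q+4\sum_it_i^3\Big]\le2\nu .$$
Thus $E^*V^2\le4\nu(rA_*^2+B^2)$ in general, and $E^*V^2\le2\nu(rA_*^2+B^2)$ if $A\le0$. Under either condition, $E^*V^2\le4g_*g_0$ with $g_0=\nu\beta_0^2$. By (3.4), the left side of (3.7) is at most
$$\tfrac12\big\{E^*|V+g_*-g_0|-g_*-g_0\big\}\le\tfrac12\Big\{\sqrt{4g_*g_0+(g_*-g_0)^2}-g_*-g_0\Big\}=0 .$$

For (c), put $A'=A/\beta_0^2\le0$ and $B'=B/\beta_0^2\in[0,1]$. By (3.4),
$$(V-g^{JS})/\beta_0^2\le V':=A'\xi+B'(U-\nu)-\nu .$$
Taking $G=U^j$ in (3.5) shows that $E^*U^{j+1}\le(\nu+2j)E^*U^j$. The moments of $U$ are thus at most those of $\chi^2_\nu$. Since $e^{-2x}/(1-2x)$ increases on $[0,1/4]$,
$$E^*e^{B'(U-\nu)/4}\le(2e^{-1/2})^{\nu/2}.$$

By homogeneity in (2.4), $s$ is distributed as $\chi^2_{np+2}$ and is independent of $t$ under $E^*$. Hence
$$E^*[e^{A'\xi/4}\mid t]\le\exp\{(np+2)A'^2/16\}\le e^2 .$$
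Given $t$, the variable $U$ is a positive multiple of $s$, while $A'\xi$ is nonincreasing in $s$. The two exponentials therefore have nonpositive conditional covariance, and $E^*e^{V'/4}\le e^2(2/e)^{\nu/2}$.

Let $\eta=\min(1,g_*/\beta_0^2)$. Using $\max(x,0)\le4e^{x/4-1}$, we find
$$E^*\max(-\eta,V')\le-\eta+4e^{5/4}(2/e)^{\nu/2}\le0,$$
because $4e^{5/4}<14$. This proves (3.7). ∎

**Proof of Lemma 3.2.** The proof of (i) follows the calculations for Theorems 3.1 and 4.1 of Tsukuma and Kubokawa (2005), but keeps a sum of squares that is discarded there.

Since $k_i=y_i^2-1+2\beta y_it_i+\beta^2t_i^2$, we have
$$g=g^\circ+2\beta\{Np-\mathcal D(y_it_i)\}-\beta^2u,$$
where $g^\circ$ is the value at $\beta=0$. For $i<j$, $(y_it_i-y_jt_j)/(t_i-t_j)\ge y_i$. Also $\sum_iy_it_i\le y_1$. Consequently
$$Np-\mathcal D(y_it_i)\ge Np-\sum_i\nu_iy_i+2\sum_{i\ge2}y_i=\nu\beta_*. \tag{3.8}$$
The equality follows from $y_i=N/\nu_i$ in the first case and from $y_i=N/\nu_p$ in the second.

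Replacing $t_i-t_j$ by $t_i$ in $g^\circ$ gives $g^\circ\ge\sum_i\kappa_i/t_i$, where
$$\kappa_i=2N(y_i-1)-\nu_p(y_i^2-1)+2\sum_{j>i}(y_i^2-y_j^2).$$
In both cases $\kappa_p=\nu_p\delta_p^2$ and
$$\kappa_i-\kappa_{i+1}=\delta_i\{2N-\nu_i(y_i+y_{i+1})\}=\nu_i\delta_i^2 .$$
Hence $g^\circ\ge\sum_j\nu_j\delta_j^2\sum_{i\le j}t_i^{-1}\ge\Gamma$, which proves (i).

The middle expression in (3.8) equals $\nu\beta_0$ when all $y_i=1$. Subtraction gives $\nu b=\sum_i\nu_ia_i-2\sum_{i\ge2}a_i$, and summation by parts gives (ii).

In particular $b\ge\sum_ia_i$. For $\beta=\beta_*$ we can write
$$A=2\Big(b-\sum_ia_i\Big)-\sum_ia_i^2-2\beta_*\sum_ia_it_i,$$
and the lower bound in (iii) follows. If $a_i=\alpha$, the upper bound follows from $b-p\alpha=\alpha(p-1)(p-2)/\nu\le\alpha\beta_2$. If $a_i=d_i$, a telescoping sum gives
$$\sum_iy_i^2\ge\sum_{i<p}y_iy_{i+1}+y_py_1=\frac{pN^2}{\nu\nu_p}\ge\frac{p(2N-\nu_p)}\nu=p+2\beta_0-\frac{4(p-1)}\nu .$$
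Since $2\beta_1\sum_iy_it_i\ge4(p-1)/\nu$, we again get $A\le0$. ∎

## 4 Limits of the combined method

In this section $m$ and $p$ are fixed and satisfy (1.1). Let $\mathcal C=\{f:f_1>\dots>f_{m\wedge p}>0\}$. The first result answers question (b).

**Theorem 4.1** *Let $\widehat\Theta^M=\widehat\Theta^{MST}$, and let $\tau$ be a $C^1$ function on $\mathcal C$ that does not depend on $n$. The following are equivalent:*

(i) *$\tau$ is a function of $T$.*

(ii) *For all large $n$, (1.2) is minimax for every weight that is a measurable function of $\tau$.*

(iii) *For infinitely many $n$, (1.2) is minimax for all the weights $1\{\tau\le c\}$ and $1\{\tau>c\}$, $c\in\mathbb R$.*

For the other classical MANOVA statistics, the ordinary preliminary test already fails.

**Theorem 4.2** *Let $\widehat\Theta^M=\widehat\Theta^{MST}$ and $\varepsilon=1\{\tau\le c\}$, where $\tau$ is Wilks' statistic $\sum_i\log(1+f_i)$, Pillai's statistic $\sum_if_i/(1+f_i)$ or Roy's statistic $f_1$.*

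(1) *For every fixed $c\in\tau(\mathcal C)$, $\ \liminf_{n\to\infty}\sqrt n\,\sup_{\Theta,\Sigma}\Delta(\widehat\Theta^{CM})>0$.*

(2) *For Roy's test at any sufficiently small fixed significance level, (1.2) is not minimax once $n$ is large.*

A fixed critical value corresponds to a level tending to zero. We make no claim about the tests of Wilks and Pillai at a fixed level.

For question (c), recall that $\phi_i=d_i+\beta t_i$ improves on the Stein estimator whenever $0<\beta\le2\beta_1$ (Tsukuma and Kubokawa, 2005, Theorem 3.1). This interval has length of order $n^{-1}$. Only a vanishing fraction of it allows arbitrary weights.

**Theorem 4.3** *Let $\widehat\Theta^M$ have $\phi_i=d_i+\beta t_i$. There are $K_0$ and $n_0$, depending only on $(m,p)$, such that the following hold for $n\ge n_0$.*

(1) *If $|\beta-\beta_1|\le n^{-3/2}$, then (1.2) is minimax for every weight $\varepsilon(T)$.*

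(2) *If $\beta\le\beta_1-K_0n^{-3/2}$, it is not minimax for $\varepsilon=1\{T\le1\}$. If $\beta\ge\beta_1+K_0n^{-3/2}$, it is not minimax for $\varepsilon=1\{T>1\}$.*

In particular, the conclusion of Theorem 3.1 is false for the unmodified Stein estimator when $n$ is large.

The proofs use a local expansion of the risk. For $\lambda\in\mathcal C$, let $\Theta_\lambda$ be the $m\times p$ matrix with diagonal entries $\sqrt{\lambda_i}$ and zeros elsewhere. Put
$$t_i(\lambda)=\frac{\lambda_i}{\sum_j\lambda_j},\qquad t_i^*=\frac{m+p-2i-1}{p(m-2)}.$$
Note that $t^*\in\mathcal C$ and $\sum_it_i^*=1$.

**Lemma 4.1** *Let $n\to\infty$, possibly along a subsequence. Suppose that $\rho_n\to\rho\in[0,\infty)$, $x_n=\sqrt{n\rho_n}\to\infty$ and $\Theta=x_n\Theta_\lambda$. Then $\Delta(\widehat\Theta^{JS})$ and $\Delta(\widehat\Theta^{MST})$ are $O(x_n^{-2})$.*

*Suppose also that $\tau$ is $C^1$, with gradient $(\tau_1,\dots,\tau_p)\ne0$ at $\lambda$. For $\widehat\Theta^M=\widehat\Theta^{MST}$ and $\varepsilon=1\{\tau(f/\rho_n)\le\tau(\lambda)\}$,*
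$$x_n\Delta(\widehat\Theta^{CM})\to\frac{2p(m-2)\sum_i\{t_i(\lambda)-t_i^*\}\tau_i}{\{\pi\sum_i\tau_i^2\lambda_i(2+\rho\lambda_i)\}^{1/2}}. \tag{4.1}$$
*For the weight $1-\varepsilon$, the limit is the negative of this.*

**Proof.** For either estimator, $x_nXP$ is a function of $(X/x_n,S/n)$ that is linear in the convergent constants $nd_i$, $n\beta_0$ and $n\beta_1$. It is smooth near $(\Theta_\lambda,I_p)$, because the $\lambda_i$ are distinct. Its value $G_n$ at that point has diagonal entries $n\phi_i(\lambda)/\sqrt{\lambda_i}$ and zeros elsewhere.

By (2.1) and (2.2),
$$\|x_nXP\|^2\le K(s/n)^2x_n^2\,\mathrm{tr}W^{-1},$$
which is bounded in $L^{5/4}$ by Lemma 2.1 and independence. The probability of leaving a fixed neighborhood of $(\Theta_\lambda,I_p)$ is exponentially small in $x_n^2$. A Lipschitz bound inside the neighborhood and Hölder's inequality outside it give $E\|x_nXP-G_n\|^2=O(x_n^{-2})$.

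Put $\eta_i=(X-\Theta)_{ii}$. From $\Delta=E[\|XP\|^2-2\langle X-\Theta,XP\rangle]$ we obtain, uniformly over weights,
$$\Delta(\widehat\Theta^{CM})=-\frac2{x_n}\sum_i\frac{n\{(\beta_0-\beta_1)t_i(\lambda)-d_i\}}{\sqrt{\lambda_i}}E[\varepsilon\eta_i]+O(x_n^{-2}). \tag{4.2}$$
Constant weights give the first assertion. The numerators in (4.2) converge to $p(m-2)\{t_i(\lambda)-t_i^*\}$.

First order perturbation of the simple roots gives
$$x_n(f_i/\rho_n-\lambda_i)=2\sqrt{\lambda_i}\,\eta_i-\sqrt{2\rho}\,\lambda_i\eta_i'+o_P(1), \tag{4.3}$$
where $\eta_i'=(S_{ii}-n)/\sqrt{2n}$. The variables $\eta_i,\eta_i'$ are asymptotically independent standard normal. The delta method and uniform integrability yield
$$E[\varepsilon\eta_i]\to-\frac{\tau_i\sqrt{\lambda_i}}{\{\pi\sum_j\tau_j^2\lambda_j(2+\rho\lambda_j)\}^{1/2}}.$$
Substitution in (4.2) proves (4.1). The last assertion follows from $E\eta_i=0$. ∎

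**Proof of Theorem 4.1.** Theorem 3.1 shows that (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii). Lemma 4.1 with $\rho_n=1$, applied to both weights, gives
$$\sum_i\{t_i(\lambda)-t_i^*\}\frac{\partial\tau}{\partial\lambda_i}(\lambda)=0\qquad\text{for all }\lambda\in\mathcal C .$$
The segment from $\lambda$ to $(\sum_j\lambda_j)t^*$ lies in $\mathcal C$. At each interior point of it, $t-t^*$ is a nonzero multiple of its direction. Hence $\tau$ is constant on the segment, and $\tau(\lambda)=\tau((\sum_j\lambda_j)t^*)$. This is (i). ∎

**Proof of Theorem 4.2.** For (1), it suffices by (4.1) with $\rho_n=1$ to find $\lambda$ with $\tau(\lambda)=c$ and $\sum_i\{t_i(\lambda)-t_i^*\}\tau_i>0$. Each of the three statistics takes all its values on every ray in $\mathcal C$, so only the direction $t(\lambda)$ has to be chosen.

For Roy's statistic, take any direction with $t_1>t_1^*$. For the other two, take $t_i=(t_i^*+1/p)/2$. The numbers $t_i-t_i^*$ then sum to zero and increase strictly in $i$. The $\tau_i$ also increase strictly in $i$, by strict concavity of the summands of $\tau$. Chebyshev's sum inequality gives the required sign.

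For (2), we claim that there is $K$ such that (1.2) is not minimax whenever $n\ge K$ and $K/n\le c\le1$. Otherwise it would be minimax along a sequence with $nc_n\to\infty$ and $c_n\to\rho\in[0,1]$. This contradicts (4.1) with $\rho_n=c_n$, $\lambda_1=1$ and $t_1(\lambda)>t_1^*$.

Under $\Theta=0$, $nf_1$ converges in law to the largest root of $\mathcal W_p(m,I_p)$, which has unbounded support. For a small enough level, the critical value therefore lies in $[K/n,1]$ for all large $n$. ∎

**Proof of Theorem 4.3.** Put $h=\beta-\beta_1$.

For (1), we have $0\le\beta\le\min(2\beta_1,\beta_0)$ when $n$ is large. Lemma 3.2 (i) then allows $g_*=p^2/\nu_p\le\Gamma$. Lemma 3.2 (iii) and the definition of $A$ allow $A_*=2n^{-3/2}+O(n^{-2})$. Also $B=O(n^{-2})$ and $r\to p$. Thus, uniformly in $|h|\le n^{-3/2}$,
$$n^3(rA_*^2+B^2)\to4p,\qquad n^3g_*\beta_0^2\to p^2(mp-2)^2>4p,$$
and Lemma 3.1 (a) applies.

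For (2), take $\rho_n=1$ and $\sum_i\lambda_i=1$ in Lemma 4.1. Write $\Delta_\beta(\varepsilon)$ for $\Delta(\widehat\Theta^{CM})$ at $\Theta=\sqrt n\,\Theta_\lambda$. If $\varepsilon(T)$ is an indicator, then
$$\Delta_{\beta_1}(\varepsilon)+\Delta_{\beta_1}(1-\varepsilon)=\Delta(\widehat\Theta^{JS})+\Delta(\widehat\Theta^{MST})=O(n^{-1}).$$
Theorem 3.1 gives $\Delta_{\beta_1}(1-\varepsilon)\le0$, so $\Delta_{\beta_1}(\varepsilon)\ge-K/n$.

With $\phi_i=d_i+\beta_1t_i$, (2.3) gives
$$\ell(\phi+ht)-\ell(\phi)\ge\frac{2h}T\Big(s-Np+\sum_iw_i\phi_i\Big)\ge\frac{2h(s-np)}T-\frac{K|h|(1+s/n)}T .$$
By (2.2) and Lemma 2.1, both $(1+s/n)/T$ and $(s-np)/(\sqrt n\,T)$ are bounded in $L^{5/4}$. By (4.3), the pair $((s-np)/\sqrt n,\ \sqrt n(T-1))$ has a centered normal limit with covariance $-2$. Hence, for some $c_1>0$,
$$E\Big[\frac{s-np}{\sqrt n\,T}1\{T>1\}\Big]\to-c_1,\qquad E\Big[\frac{s-np}{\sqrt n\,T}1\{T\le1\}\Big]\to c_1 .$$

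Take $\varepsilon=1\{T\le1\}$ if $h<0$, and $\varepsilon=1\{T>1\}$ if $h>0$. Multiply the inequality for $\ell$ by $1-\varepsilon$ and take expectations. For all large $n$, uniformly in $h$,
$$\Delta_\beta(\varepsilon)\ge c_1|h|\sqrt n-K/n .$$
Any $K_0>K/c_1$ completes the proof. ∎

## 5 Counterexamples for a fixed sample size

We finally show that there is no $n$ for which Theorem 3.1 extends to all weights $\varepsilon(F)$. We also treat the sphericity statistic
$$\psi=(m\wedge p)\,|F|^{1/(m\wedge p)}/\mathrm{tr}F .$$
Tsukuma and Kubokawa (2005, Remark 4.2) proposed powers of $\psi$ as weights. Our result concerns the corresponding preliminary test and does not bear on those smooth weights.

**Theorem 5.1** *Fix $(n,m,p)$ satisfying (1.1). Let $\widehat\Theta^M$ be the Efron-Morris or the Stein estimator, or either modified estimator.*

(1) *For all large $c$, (1.2) with $\varepsilon=1\{f_{m\wedge p}>c\}$ is not minimax.*

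(2) *For all small $c>0$, (1.2) with $\varepsilon=1\{\psi\ge c\}$ is not minimax, provided that*
$$(n-p+1)(2+\alpha)>(m\wedge p-1)(|m-p|-1). \tag{5.1}$$

Condition (5.1) holds in every simulation setting of Tsukuma and Kubokawa (2005).

**Proof.** Let $J_\varepsilon(W)$ be the conditional expectation of (2.3) for $\widehat\Theta^{CM}$ given $X$. Writing it as an integral against the $\mathcal W_p(n,W^{-1})$ density shows that it is continuous in $W$. By (2.2), $|J_\varepsilon(W)|\le K\,\mathrm{tr}W^{-1}$. For the weight $\varepsilon(F/x^2)$ and $\Theta=x\Theta_\lambda$, Lemmas 2.1 and 2.2 give
$$x^2\Delta(\widehat\Theta^{CM})=E[J_\varepsilon(W/x^2)]\to J_\varepsilon(\Lambda)\qquad(x\to\infty),$$
where $\Lambda=\mathrm{diag}(\lambda_i)$. It therefore suffices to find $\Lambda$ with $J_\varepsilon(\Lambda)>0$. In (1) this is needed for one value of $c$. In (2), where the weight is scale invariant, it is needed for each small $c$.

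Set $W=\Lambda$ with $\lambda_i=L^{p-i}$, and let $L\to\infty$ with $S$ fixed. Let $S_{(i)}$ be the principal submatrix of $S$ with indices $i,\dots,p$, and put $|S_{(p+1)}|=1$. Define
$$v_i=|S_{(i)}|/|S_{(i+1)}|,\qquad v_0=\sum_{j<p}S_{jp}^2/S_{pp}.$$
By Bartlett's decomposition these variables are independent, with $v_i\sim\chi^2_{n-p+i}$ for $i\ge1$ and $v_0\sim\chi^2_{p-1}$.

Expansion in principal minors shows that the $j$-th elementary symmetric function of the $f_i$ is asymptotic to $\prod_{i\le j}(\lambda_i/v_i)$. Hence $f_i/\lambda_i\to1/v_i$. The last column $Q_p$ of $Q$ satisfies $Q_p^t\Lambda Q_p=f_p$ and $Q_p^tSQ_p=1$. Its first $p-1$ entries thus tend to zero, and $w_p=\|SQ_p\|^2\to v_p+v_0$. It follows that
$$\ell^{JS}\to0,\qquad\ell^M\to\ell_\infty=\alpha v_p\{(2+\alpha)(v_p+v_0)-2N\}.$$
Both are dominated by $Ks(1+s)$.

For (1), take $c=1/N$. Then $J_\varepsilon(\Lambda)\to E[\ell_\infty1\{v_p\ge N\}]$, which is positive because $\ell_\infty>0$ on that event.

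For (2), note that
$$(\psi/p)^pL^{p(p-1)/2}\to Y:=\frac{v_1^{p-1}}{v_2\cdots v_p}.$$
By (5.1) we can choose $\kappa$ with
$$\frac{m-p-1}{2(2+\alpha)}<\kappa<\frac{n-p+1}{2(p-1)}.$$
The upper bound makes $\ell_\infty Y^{-\kappa}$ integrable. By independence, its expectation is a positive multiple of
$$(2+\alpha)(n+p+1+2\kappa)-2N=2\kappa(2+\alpha)-(m-p-1)>0 .$$
Fubini's theorem gives
$$E[\ell_\infty Y^{-\kappa}]=\kappa\int_0^\infty y^{-\kappa-1}E[\ell_\infty1\{Y<y\}]\,dy,$$
so $E[\ell_\infty1\{Y<y\}]>0$ for some $y>0$. Given $c$, define $L$ by $(c/p)^pL^{p(p-1)/2}=y$. As $c\to0$, we have $L\to\infty$, and $J_\varepsilon(\Lambda)$ converges to this positive number. ∎
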